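# On the number of fixed points of the sparse possibilistic c-means algorithm on large samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the fixed points that the sparse possibilistic c-means (SPCM) algorithm has on a single physical cluster are counted. Consider $N$ points drawn from a spherical Gaussian in $\mathbb R^l$, with the scale parameter of SPCM fixed at the total variance. As $N\to\infty$, the number of fixed points converges in distribution to a random variable $M$, and with probability tending to one all of them are strict local minima. As $l$ then grows, $M$ undergoes a sharp transition at $K=pe^{1-p}$, where $K$ and $p$ are the sparsity parameters. With high probability, $M=1$ below this value, $\log_2M\sim2\sqrt{l/\pi}$ at it, and $M$ is exponential in $l$ above it. The recommended setting $p=0.5$, $K=0.9$ lies in the exponential phase. The limit law and the lower bounds are established more generally, for the fixed points near a nondegenerate center of a smooth positive density.

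## I. Introduction

Possibilistic c-means algorithms describe each cluster by a representative, which moves towards a dense region of the data independently of the other representatives. The algorithm of Krishnapuram and Keller [1], denoted by PCM$_2$, lets every data point contribute to every representative. The sparse algorithm (SPCM) of Xenaki, Koutroumbas and Rontogiannis [2] removes distant points by means of an $\ell_p$ penalty, $0<p<1$. For one representative $\theta$ and data $x_1,\dots,x_N\in\mathbb R^l$, its cost function is

$$
J(u,\theta)=\sum_{i=1}^N\Big[u_i\|x_i-\theta\|^2+\gamma(u_i\ln u_i-u_i)+\lambda u_i^p\Big],\qquad u\in[0,1]^N. \tag{1}
$$

The weight $\lambda$ is set through a constant $K$, and $\lambda=0$ gives PCM$_2$.

Koutroumbas, Xenaki and Rontogiannis [3] studied the convergence of SPCM through its *active sets*, that is, the sets of points with $u_i>0$. Their Lemma 8 states that at least one active set carries a fixed point, and they note that duplicated clusters must be removed after termination. This raises the question addressed here: *how many fixed points does a single, well-sampled cluster produce?*

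One might expect the answer to be one. However, each $u_i$ jumps when $\theta$ crosses a sphere around $x_i$, and the effect of these jumps on the count survives as $N\to\infty$. For a spherical Gaussian cluster, with $\gamma$ fixed at its total variance, the number of fixed points has a limit $M$ in distribution. As $l\to\infty$, this limit behaves as follows, where $c=2-\ln(K/p)/(1-p)$.

| Sparsity constant | Mean of $M$ | $M$ with probability tending to one |
|---|---|---|
| $0<K<pe^{1-p}$ | $1+o(1)$ | $1$ |
| $K=pe^{1-p}$ | $e^{(2+o(1))\sqrt{l/\pi}}$ | $2^{(2+o(1))\sqrt{l/\pi}}$ |
| $pe^{1-p}<K<pe^{2(1-p)}$ | $(1/c+o(1))^l$ | $e^{\Theta(l)}$ |

For the values $p=0.5$, $K=0.9$ recommended in [3], $M$ lies between $1.07^l$ and $1.22^l$ with probability tending to one. The last column is the main contribution. As the middle row shows, it cannot be inferred from the mean.

SPCM is a mean shift iteration with a discontinuous weight. Convergence of mean shift is established in [4] for the Epanechnikov kernel and in [5] for a broad class of smooth kernels. Finiteness of the critical set of a Gaussian mixture, which covers PCM$_2$, was recently proved by Wang and extended by Okuno [6]. These works do not count fixed points on random data.

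The closest counting result known to us is due to Reeds [7], who obtained a Poisson limit for the number of false maxima of the Cauchy location likelihood. Those maxima are created by outliers, whereas the fixed points studied here lie at the center of the cluster. Spurious modes of compactly supported kernels on the line are examined in [8], and monotone discontinuous scores in [9]. Proliferation of the fixed points of k-means is proved in [10], when the dimension is large relative to the sample. Here the sample size tends to infinity first.

The proofs use the Kac–Rice method [11] and the Mecke formula [12]. The lower bounds follow the principle that sensitivity of a minimizer to perturbations forces many valleys, developed by Chatterjee [13]. In the present setting, a margin property turns every perturbed minimizer into an exact fixed point. A by-product is a multidimensional version of an identity of Vysotsky [14].

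Section II recalls SPCM. Section III contains the analysis and its application to the choice of $K$. Section IV makes the comparison with PCM$_2$, and Section V concludes. Auxiliary estimates are collected in the Appendix.

## II. The Sparse PCM (SPCM) algorithm

### A. Parameters in SPCM

Since the representatives do not interact, we consider one of them. Following [3], let

$$
\lambda=\frac{K\gamma}{p(1-p)e^{2-p}},\qquad 0<K<pe^{2(1-p)}.
$$

When there are several representatives, this rule refers to the one with the smallest $\gamma$. Define

$$
u^{min}=\Big(\frac{K}{pe^{2-p}}\Big)^{1/(1-p)},\qquad R^2=c\gamma,\qquad c=2-\frac{\ln(K/p)}{1-p}>0. \tag{2}
$$

Throughout, $\gamma$, $K$ and $p$ are deterministic and do not depend on $N$.

### B. Updating of $\theta$ and $u_i$ in SPCM

For fixed $\theta$, the cost is minimized at $u_i=w(\|x_i-\theta\|^2)$. Here $w(d)=0$ for $d>R^2$, while for $d\le R^2$ the value $w(d)$ is the larger root of

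$$
d+\gamma\ln u+\lambda pu^{p-1}=0.
$$

The minimizer is unique unless $d=R^2$, and $w(R^2)=u^{min}$ (see [2] and [3, Section II]). For $u\ge u^{min}$, the $u$-derivative of the left-hand side is at least $(1-p)\gamma/u$. Hence $w$ is decreasing on $[0,R^2]$ and extends smoothly from this interval to a neighborhood of it. For given $K$ and $p$, it depends only on $d/\gamma$.

The representative is then moved to $\sum_iu_ix_i/\sum_iu_i$. Put

$$
\psi(z)=w(\|z\|^2)z,\qquad \Psi_N(\theta)=\sum_i\psi(x_i-\theta),\qquad A_N(\theta)=\sum_{i\text{ active}}D\psi(x_i-\theta).
$$

A *fixed point* is a zero of $\Psi_N$ with a nonempty active set.

The function $\Phi_N(\theta)=\min_uJ(u,\theta)$ is continuous. Away from the spheres $\|\theta-x_i\|=R$, it has gradient $-2\Psi_N$ and Hessian $2A_N$. Every local minimizer of $\Phi_N$ is a zero of $\Psi_N$, because the corresponding quadratic $J(u,\cdot)$ touches $\Phi_N$ from above there.

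A fixed point is called *regular* if it lies on none of these spheres and $A_N\succ0$ there. Such a point gives a strict local minimum of $\Phi_N$, and hence of $J$. It is also attracting: since $D\psi=wI+2w'zz^T\preceq wI$, the Jacobian $I-A_N/\sum_iu_i$ of the iteration has its eigenvalues in $[0,1)$.

*Remark 1:* Regularity is not automatic. For $p=0.5$, $K=0.9$ and two data points at distance slightly below $2R$, the midpoint is a fixed point at which $A_N$ has a negative eigenvalue. We therefore use only the updating formulas of [3], and not its convergence theorem.

## III. Counting the fixed points of SPCM

*Assumption 1:* The data are independent, with a bounded, positive, continuously differentiable density $\varrho$. The function $\Psi(\theta)=E\psi(x_1-\theta)$ vanishes at a point, taken as the origin, and $H=-D\Psi(0)$ is positive definite.

Let $M_N$ be the number of fixed points with $\|\theta\|\le\delta$, where $\delta>0$ is fixed and sufficiently small. Since $\Psi(\theta)=\int\psi(z)\varrho(\theta+z)\,dz$, integration by parts gives $H=A-B$, where

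$$
A=\int_{\|z\|\le R}D\psi(z)\varrho(z)\,dz,\qquad B=\frac{u^{min}}R\oint_{\|z\|=R}zz^T\varrho(z)\,dz.
$$

Thus $A\succ B\succ0$. Set

$$
\Lambda=A^{-1/2}BA^{-1/2},\qquad \tau=\operatorname{tr}\Lambda,\qquad L=\ln\frac{\det A}{\det H}=-\ln\det(I-\Lambda)\ge\tau.
$$

The data points near the boundary of an active set will be described by a Poisson process. Let $\nu$ be the sum of the images of the surface measure $\varrho(z)\,dz/(u^{min}R)$ on $\|z\|=R$ under the two maps $z\mapsto\pm u^{min}A^{-1/2}z$. This measure is even, and

$$
\int yy^T\,\nu(dy)=2\Lambda. \tag{3}
$$

Let $\Pi=\{(y_j,s_j)\}$ be a Poisson process on $\mathbb R^l\times(0,\infty)$ with intensity $\nu(dy)\,ds$. For a finite index set $S$, write $y_S=\sum_{j\in S}y_j$, and similarly for other quantities. We call $S$ *stable* if

$$
S=\{j:\ y_j^Ty_S>s_j\}.
$$

Let $Z$ be the number of stable sets. The empty set is always one of them.

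Given numbers $\zeta_j\in[-\frac12,\frac12]$, define the energies

$$
\mathcal E(S)=s_S-\tfrac12\|y_S\|^2,\qquad \mathcal E^\zeta(S)=\mathcal E(S)+\sum_{j\in S}\zeta_j\|y_j\|^2.
$$

The intensity is absolutely continuous in $s$. Hence, almost surely, no equality $y_j^Ty_S=s_j$ occurs, and distinct sets have distinct values of $\mathcal E$.

The analysis consists of the following items.

- (A) The stable sets are finitely many, and they include the minimizers of every $\mathcal E^\zeta$.
- (B) $M_N$ converges in distribution to a variable $M$ with mean $e^L$.
- (C) $M$ is exponentially large in $\tau$ with high probability, when $\tau$ is large and $L/\tau$ is bounded.
- (D) For spherically symmetric densities with large $\tau$ and small $\tau/l$, $\log_2M$ is unlikely to exceed $\tau$ by a fixed proportion.

The letter $C$ denotes constants that may change from line to line.

### 1) Proof of item (A)

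*Lemma 1:* Almost surely, $Z<\infty$, every $\mathcal E^\zeta$ attains its minimum, and all its minimizers are stable.

*Proof:* The convex function $Y(v)=\sum_j(y_j^Tv-s_j)_+$ has mean $\frac12v^T\Lambda v$, by (3), and variance $O(\|v\|^3)$. For fixed $v$, Chebyshev's inequality and the Borel–Cantelli lemma give $Y(rv)/r^2\to\frac12v^T\Lambda v$ along $r=k^2$. Monotonicity in $r$ extends this to all $r\to\infty$. Convex functions that converge on a dense set converge locally uniformly, so almost surely

$$
Y(v)=\tfrac12v^T\Lambda v+o(\|v\|^2),\qquad \|v\|\to\infty. \tag{4}
$$

If $S$ is stable and $v=y_S$, then $Y((1+\varepsilon)v)-Y(v)\ge\varepsilon\|v\|^2$. Choosing $\varepsilon$ with $(1+\varepsilon/2)\|\Lambda\|<1$, we see from (4) that these vectors $v$ are bounded. All stable sets therefore lie in one finite part of $\Pi$.

Next, fix $\kappa\in(\|\Lambda\|,1)$. By (4), with a random constant $C$,

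$$
\|y_S\|^2/\kappa-s_S\le Y(y_S/\kappa)\le\|y_S\|^2/(2\kappa)+C.
$$

Consequently $\mathcal E^\zeta(S)\ge\sum_{j\in S}\big[(1-\kappa)s_j-\frac12\|y_j\|^2\big]-C$. Only finitely many sets have $\mathcal E^\zeta(S)\le0=\mathcal E^\zeta(\emptyset)$, so the minimum is attained.

Let $S$ be a minimizer. Adding or removing one index gives

$$
\begin{aligned}
s_j-y_j^Ty_S&\ge(\tfrac12-\zeta_j)\|y_j\|^2\ge0, && j\notin S,\\
y_j^Ty_S-s_j&\ge(\tfrac12+\zeta_j)\|y_j\|^2\ge0, && j\in S.
\end{aligned}
$$

As there are no ties, $S$ is stable. Q.E.D.

A point $(y,s)$ can be viewed as the hyperplane $\{v:y^Tv=s\}$. Let $D_v=\{(y,s):0<s<y^Tv\}$. Moving the origin to $v$ corresponds to the map

$$
\Gamma_v(y,s)=\begin{cases}(-y,\ y^Tv-s),&(y,s)\in D_v,\\ (y,\ s-y^Tv),&\text{otherwise.}\end{cases}
$$

Up to null sets, this is a bijection that preserves the intensity and sends $D_v$ onto $D_{-v}$.

For stable $S$, put $\Pi_S=\Gamma_{y_S}\Pi$, keeping the indices. Let $\epsilon_j=-1$ for $j\in S$ and $\epsilon_j=1$ otherwise. The identity $y_{S\triangle S'}=y_S+\sum_{j\in S'}\epsilon_jy_j$ has two consequences. First, $S'$ is stable for $\Pi_S$ exactly when $S\triangle S'$ is stable for $\Pi$, so that $Z(\Pi_S)=Z(\Pi)$. Second, the energy of $S'$ in $\Pi_S$, with perturbations $\epsilon_j\zeta_j$, equals

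$$
\mathcal E^\zeta(S\triangle S')-\mathcal E^\zeta(S). \tag{5}
$$

*Lemma 2:* For every measurable $g\ge0$,

$$
E\Big[\frac1Z\sum_{S\text{ stable}}g(\Pi_S)\Big]=Eg(\Pi).
$$

*Proof:* By the multivariate Mecke formula [12, Chapter 4], the sets of size $k$ contribute to $E\sum_Sg(\Pi_S)$ the amount

$$
\frac1{k!}\int\mathbf 1\{S\subset D_v\}\,E\big[g(\Gamma_v(\Pi\cup S));\ \Pi\cap D_v=\emptyset\big]\prod_{j=1}^k\nu(dy_j)\,ds_j.
$$

Here $S=\{(y_j,s_j)\}_{j\le k}$ and $v=y_S$. For fixed $v$, the process $\Gamma_v\Pi$ has the law of $\Pi$. The expectation is therefore $E[g(\Pi\cup S');\ \Pi\cap D_{-v}=\emptyset]$, where $S'=\{(-y_j,y_j^Tv-s_j)\}$ and $y_{S'}=-v$.

The map $S\mapsto S'$ is an involution of the domain of integration. It preserves the measure, as is seen by integrating over the $s_j$ first and using that $\nu$ is even. Applying the Mecke formula again and summing over $k$ gives $E\sum_Sg(\Pi_S)=E[Zg(\Pi)]$. Now replace $g$ by $g/Z$. Q.E.D.

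### 2) Proof of item (B)

Choose $r_0<\min(R/4,1/2)$ such that $D\psi\succ0$ for $\|z\|\le3r_0$. On this ball $\psi$ is the gradient of a strongly convex function, hence a diffeomorphism onto its image. Let $h_0$ be one tenth of the least eigenvalue of $H$. Take $\delta\le r_0$ such that $\|D\Psi(\theta)+H\|\le h_0$ for $\|\theta\|\le\delta$.

Write $\varrho=\alpha\varrho_0+(1-\alpha)\varrho_1$. Here $\varrho_0$ is a smooth radial density supported in $\|x\|<r_0$, and $\alpha>0$ is small enough for $\varrho_1$ to be positive. We condition on the mixture labels. Thus, in Lemmas 3 and 4, the *inner* points $x_1,\dots,x_n$ have density $\varrho_0$, the remaining *outer* points have density $\varrho_1$, and $n/N\to\alpha$ deterministically.

The inner points are active whenever $\|\theta\|\le\delta$. The variable $\psi(x)$ has mean zero under $\varrho_0$ by symmetry, and hence also under $\varrho_1$. Denote its covariances by $\Sigma_0$ and $\Sigma_1$, and put $\Sigma=\alpha\Sigma_0+(1-\alpha)\Sigma_1$. For large $N$,

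$$
E\Psi_N(0)=0,\qquad \|N^{-1}D(E\Psi_N)(\theta)+H\|\le2h_0\quad\text{for }\|\theta\|\le\delta. \tag{6}
$$

Let $M_{N,a}$ count the fixed points with $\|\theta\|\le a/\sqrt N$.

*Lemma 3:* $\lim_{a\to\infty}\liminf_{N\to\infty}P(M_N=M_{N,a}\ge1)=1$.

*Proof:* We have $\|\Psi_N(0)\|\le h_0a\sqrt N$ except with probability $O(a^{-2})$. Combine this with (6) and Proposition A1, taking $b=a\sqrt N$. With probability $1-O(a^{-2})-o(1)$,

$$
\|\Psi_N(\theta)+NH\theta\|\le4h_0N\|\theta\|\qquad\text{for }a/\sqrt N\le\|\theta\|\le\delta.
$$

Then $\theta^T\Psi_N(\theta)<0$ on this annulus, which therefore contains no fixed point. Moreover, $\Phi_N$ increases along rays there, so it has a local minimizer in the inner ball. Q.E.D.

Let $\varphi_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$. Let $\mathcal B_b$ be the event that, among the $M_N$ fixed points, one is not regular, or two share an active set, or two are more than $b/N$ apart.

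*Lemma 4:* For every $a>0$ and every bounded function $\phi$,

$$
E[M_{N,a}\,\phi(M_N)]\longrightarrow\det A\cdot E\phi(Z)\int_{\|\xi\|\le a}\varphi_\Sigma(H\xi)\,d\xi.
$$

In addition, $\lim_{b\to\infty}\limsup_NE[M_{N,a};\mathcal B_b]=0$.

*Proof:* We proceed in four steps.

(a) *Counting formula.* Fix $x_2,\dots,x_N$ and let $\Psi^-(\theta)=\sum_{i\ge2}\psi(x_i-\theta)$. A point $\theta$ with $\|\theta\|\le\delta$ is fixed exactly when

$$
x_1=\Xi(\theta):=\theta+\psi^{-1}(-\Psi^-(\theta)),
$$

where $\psi^{-1}$ is the inverse on $\|z\|<3r_0$. For each of the finitely many active sets, $\Xi$ is the restriction of a smooth map. Its derivative is $D\psi(x_1-\theta)^{-1}A_N(\theta)$, evaluated at $x_1=\Xi(\theta)$.

Let $g_\theta$ be the density of $\psi(x_1-\theta)$. For any function $G\ge0$ of the data, the area formula gives

$$
E[M_{N,a}G]=\int_{\|\xi\|\le a}E\big[W\,|\det(A_N(\theta)/N)|\,G\big]\,d\xi. \tag{7}
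$$

On the right, $\theta=\xi/\sqrt N$, the point $x_1$ is replaced by $\Xi(\theta)$, and $W=N^{l/2}g_\theta(-\Psi^-(\theta))$. Fix $\xi$, and let $P^\xi$ be the law obtained by weighting with $W/EW$. Under this law, $\theta$ is a fixed point.

(b) *Boundary points.* The conditional expectation of $W$ given the outer points is

$$
V=N^{l/2}g_\theta^{*n}\Big(-\sum_{i>n}\psi(x_i-\theta)\Big).
$$

By Proposition A2, $V\le C$ uniformly in $\xi$, and $V=\varphi_{\alpha\Sigma_0}(T_N)+o(1)$, where

$$
T_N=N^{-1/2}\Big(nE\psi(x_1-\theta)+\sum_{i>n}\psi(x_i-\theta)\Big).
$$

For each outer point, put

$$
z_i=x_i-\theta,\qquad y_i=\pm u^{min}A^{-1/2}z_i,\qquad s_i=\tfrac12u^{min}N\big|\|z_i\|^2-R^2\big|,
$$

with the plus sign for inactive points. Let $\Pi_N=\{(y_i,s_i)\}$. If $f\ge0$ is continuous and compactly supported in $\mathbb R^l\times[0,\infty)$, polar coordinates give

$$
(N-n)E\big[1-e^{-f(y_i,s_i)}\big]\to\int(1-e^{-f})\,d\nu\,ds.
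$$

The variable $f(y_i,s_i)$ is nonzero with probability $O(1/N)$, and $\psi$ is bounded. Hence, for $\omega\in\mathbb R^l$,

$$
Ee^{\mathrm i\omega^T(\psi(z_i)-E\psi(z_i))/\sqrt N-f(y_i,s_i)}=1-\frac{\omega^T\Sigma_1\omega}{2N}-E\big[1-e^{-f(y_i,s_i)}\big]+o(1/N).
$$

Raising this to the power $N-n$ shows that $(T_N,\Pi_N)$ converges in distribution to an independent pair $(T,\Pi)$, with $T\sim\mathcal N(-H\xi,(1-\alpha)\Sigma_1)$. Therefore $EW\to\varphi_\Sigma(H\xi)>0$, and $\Pi_N$ converges to $\Pi$ under $P^\xi$ as well.

(c) *Distant fixed points.* Under $P^\xi$, the law of the outer points has the bounded density $V/EV$ with respect to their original law. The weak law of large numbers and Proposition A1 thus remain valid for them.

For the inner points, apply Hoeffding's inequality on a finite net. For each $\varepsilon>0$, it gives

$$
\sup_{\|\theta'\|\le\delta}\Big\|\sum_{i=2}^n\big(D\psi(x_i-\theta')-ED\psi(x_i-\theta')\big)\Big\|\le\varepsilon N
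$$

except with exponentially small probability. The exception remains negligible under $P^\xi$, because $W\le CN^{l/2}$. The term of $x_1$ has a bounded derivative.

It follows that $A_N(\theta)/N\to A$ in $P^\xi$-probability. Using also (6) and $\Psi_N(\theta)=0$, we obtain, with $P^\xi$-probability at least $1-C/b-o(1)$,

$$
\|\Psi_N(\theta+h)+NHh\|\le4h_0N\|h\|\qquad\text{for }\|h\|\ge b/N,\ \|\theta+h\|\le\delta.
$$

No such $\theta+h$ is a fixed point.

(d) *Nearby fixed points.* By Skorokhod's representation, we may assume that $(\Pi_N,A_N(\theta)/N)\to(\Pi,A)$ almost surely. Put $h=A^{-1/2}v/N$, with $v$ in a fixed ball centered at zero. Its radius is chosen so that, almost surely, no $y_S$ lies on its boundary. This excludes only countably many radii.

Expanding $\|z_i-h\|^2$ shows that $x_i$ changes status between $\theta$ and $\theta+h$ when $y_i^Tv$ passes $s_i+O(1/N)$. Only boundedly many points can do so.

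For a set $S$ of these points, change the status of exactly the members of $S$. Sum $A^{-1/2}\psi(z_i-h)$ over the resulting active set, using the smooth extension of $w$. At $v=0$ this sum tends to $y_S$, and its derivative in $v$ tends uniformly to $-I$. For large $N$, it therefore has one zero in the ball if $y_S$ is inside, and none otherwise. That zero tends to $y_S$. Since there are no ties, it has the prescribed active set exactly when $S$ is stable, and it is then a regular fixed point.

Letting the ball grow and using (c) and Lemma 1, we conclude that $M_N\to Z$ in distribution under $P^\xi$, and that $\lim_b\limsup_NP^\xi(\mathcal B_b)=0$. For bounded $G$, the integrand in (7) is uniformly bounded. Both claims follow by passing to the limit under the integral. Q.E.D.

Let $\mathcal G$ be the event that $\mathcal E(S)\ge0$ for every finite $S$.

*Theorem 1:* Under Assumption 1, $M_N$ converges in distribution to a finite variable $M$ with

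$$
P(M=k)=e^L\,\frac{P(Z=k)}k\quad(k\ge1),\qquad EM=e^L=\frac{\det A}{\det H}. \tag{8}
$$

With probability tending to one, the $M_N$ fixed points are regular and have distinct active sets. Their diameter is $O_P(1/N)$. Furthermore, $M$ has the law of $Z$ given $\mathcal G$, and

$$
P(\mathcal G)=e^{-L}=\det(I-\Lambda). \tag{9}
$$

*Proof:* For bounded $f$, apply Lemma 4 to $\phi(k)=f(k)/k$, with $\phi(0)=\phi(\infty)=0$. The variable $M_{N,a}$ is almost surely finite, by (7). The product $M_{N,a}\phi(M_N)$ is bounded by $\sup|f|$, and it equals $f(M_N)$ on the event of Lemma 3. Since $\int\varphi_\Sigma(H\xi)\,d\xi=1/\det H$, letting $a\to\infty$ yields

$$
Ef(M_N)\to e^LE[f(Z)/Z].
$$

Bounded convergence removes the conditioning on the labels. Taking $f=1$ shows that (8) is a probability distribution, and its mean is $e^L$. The statements about the fixed points follow from Lemma 3 and the second part of Lemma 4.

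By Lemma 1 and (5), exactly one stable $S$ has $\Pi_S\in\mathcal G$, namely the minimizer of $\mathcal E$. Lemma 2, with $g=f(Z)\mathbf 1_{\mathcal G}$, gives $E[f(Z)/Z]=E[f(Z);\mathcal G]$. This proves the last assertions. Q.E.D.

*Remark 2:* For $l=1$, the event $\mathcal G$ splits into two independent events, one for each sign of $y$. Then (9) says that the arrival times of a Poisson process of rate $\tau$ satisfy $t_1+\dots+t_k\ge k^2/2$ for all $k$ with probability $\sqrt{1-\tau}$. This is equivalent to Vysotsky's formula, stated in the proof of [14, Lemma 2].

### 3) Proof of item (C)

Put $t_j=s_j/\|y_j\|^2$. By (3), these numbers form a Poisson process of rate $2\tau$ on $(0,\infty)$. Considering singletons shows that $\mathcal G$ forces $t_j\ge\frac12$ for all $j$.

Let the $\zeta_j$ now be independent and uniform on $\{-\frac12,\frac12\}$. Denote by $Q(\Pi)$ the conditional probability, given $\Pi$, that the empty set minimizes $\mathcal E^\zeta$.

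*Lemma 5:* For every $q>0$,

$$
EM^{-q}\le e^LEQ^{1+q}\le\exp(L-2\tau+2^{-q}\tau).
$$

*Proof:* By (5) and the symmetry of the signs, a stable set $S$ minimizes $\mathcal E^\zeta$ with conditional probability $Q(\Pi_S)$. Lemma 1 thus gives $\sum_{S\text{ stable}}Q(\Pi_S)\ge1$. By convexity,

$$
Z^{-1-q}\le\frac1Z\sum_{S\text{ stable}}Q(\Pi_S)^{1+q}.
$$

The first inequality now follows from (8) and Lemma 2.

If $t_j<1$ and $\zeta_j=-\frac12$, then $\mathcal E^\zeta(\{j\})<0$. Hence $Q\le2^{-\#\{j:\,t_j<1\}}$. This count is Poisson with mean $2\tau$, which gives the second inequality. Q.E.D.

The last bound is informative only when $L<2\tau$. Repeating the perturbation removes this restriction.

*Lemma 6:* $EM^{-1}\le\exp\big(-\tau^3/(45L^2)\big)$.

*Proof:* Replace each $s_j$ by $s_j+\zeta_j\|y_j\|^2$, changing the signs of both coordinates of the point if the result is negative. This motion of a single point is reversible with respect to $\nu(dy)\,ds$. The pairs of old and new positions therefore form a Poisson process with symmetric intensity. Consequently, the transition operator $\mathcal D$ on configurations is a self-adjoint contraction in $L^2$ of the law of $\Pi$.

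Let $f=\mathbf 1_{\mathcal G}$. Then $Q\le\mathcal Df$, and $\|f\|_2^2=e^{-L}$ by (9). Lemma 5, together with Jensen's inequality for the spectral measure of $\mathcal D^2$, gives for every integer $k\ge1$

$$
(EM^{-1})^k\le\big(e^L\langle f,\mathcal D^2f\rangle\big)^k\le e^L\langle f,\mathcal D^{2k}f\rangle. \tag{10}
$$

Let $\rho(t)=P(|t+\zeta_1+\dots+\zeta_{2k}|<\frac12)$. The sum of the $\zeta$'s is symmetric and integer valued, so

$$
\int_0^\infty\rho(t)\,dt=\frac12,\qquad \rho\le\binom{2k}k4^{-k}\le(3k)^{-1/2}.
$$

A configuration in $\mathcal G$ has no $t_j<\frac12$. Hence $\mathcal D^{2k}f\le\prod_j(1-\rho(t_j))$. For $r>1$, Hölder's inequality and the Laplace functional of the Poisson process yield

$$
e^L\langle f,\mathcal D^{2k}f\rangle\le\exp\Big(\frac Lr-\frac{2\tau}r\int_0^\infty\big[1-(1-\rho)^r\big]dt\Big).
$$

Choose $r=4L/\tau$ and $k=\lceil4r^2/3\rceil$. Then $r\rho\le\frac12$, so $1-(1-\rho)^r\ge1-e^{-r\rho}\ge\frac34r\rho$. The exponent is therefore at most $\tau/4-3\tau/4=-\tau/2$. Since $L\ge\tau$, we have $2k\le45L^2/\tau^2$. Taking $k$th roots in (10) completes the proof. Q.E.D.

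### 4) Proof of item (D)

Suppose that $\varrho$ is spherically symmetric about the origin. Then $\Lambda=\beta I$, with $\beta=\tau/l$. The directions $e_j=y_j/\|y_j\|$ are independent, uniform on the unit sphere, and independent of the $t_j$. Note that $L-\tau\le\beta\tau$ when $\beta\le\frac12$.

*Lemma 7:* For every $\varepsilon\in(0,1]$ there are $\beta_0,c_0>0$, depending only on $\varepsilon$, such that $\beta\le\beta_0$ implies

$$
P\big(\ln M>(\ln2+8\sqrt\varepsilon)\tau\big)\le2e^{-c_0\tau}.
$$

*Proof:* Put $d_j=(t_j-1)_+$. Condition on the $t_j$, and consider a set $S$ of size $k\ge1$ with $d_S\ge\varepsilon k$. Write $\|d\|^2=\sum_{j\in S}d_j^2$.

If $S$ is stable, then $\sum_{i\in S\setminus\{j\}}e_i^Te_j>t_j-1$ for each $j\in S$. Multiplying by $d_j$ and summing gives

$$
\sum_{i\ne j\in S}\frac{d_i+d_j}{2\|d\|\sqrt k}\,e_i^Te_j\ge\frac{\|d\|}{\sqrt k}\ge\frac{d_S}k.
$$

The matrix of coefficients has Frobenius norm at most one. By Proposition A3, this event has probability at most $\exp(-l\varepsilon d_S/(32k))$. Since $k+t_S\le2k+d_S\le3d_S/\varepsilon$, the probability is at most $\exp(-al(1+t_S/k))$, where $a=\varepsilon^2/96$.

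For $\beta\le a/(4e)$, the expected number of such stable sets is therefore at most

$$
e^{-al}\sum_{k\ge1}\frac1{k!}\Big(\frac{2\tau k}{al}\Big)^k\le e^{-al}\sum_{k\ge1}\Big(\frac{2e\beta}a\Big)^k\le e^{-al}.
$$

Given $\mathcal G$, one of them exists with probability at most $e^{L-al}\le e^{-a\tau/2}$.

If $\mathcal G$ holds and none exists, every stable set satisfies $\sqrt\varepsilon\,|S|-d_S/\sqrt\varepsilon\ge0$. Summing the exponential of this quantity over all finite sets gives

$$
\ln Z\le U:=\sum_{j:\,t_j\ge1/2}\ln\big(1+e^{\sqrt\varepsilon-d_j/\sqrt\varepsilon}\big).
$$

Integrating separately over $[\frac12,1]$ and $(1,\infty)$ gives $EU\le(\ln2+7\sqrt\varepsilon)\tau$. The summand is a bounded integrable function that depends only on $\varepsilon$. Chernoff's bound thus gives

$$
P\big(U>(\ln2+8\sqrt\varepsilon)\tau\big)\le e^{-c_1\tau},\qquad c_1=c_1(\varepsilon)>0.
$$

The event that no $t_j$ is below $\frac12$ contains $\mathcal G$, has probability $e^{-\tau}$, and is independent of $U$. Given $\mathcal G$, the last probability is therefore at most $e^{L-\tau-c_1\tau}\le e^{(\beta-c_1)\tau}$. Take $\beta_0=\min(a/(4e),c_1/2)$, and recall that $M$ has the law of $Z$ given $\mathcal G$. Q.E.D.

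Items (C) and (D) lead to the following theorem.

*Theorem 2:* Under Assumption 1, for every $x>0$,

$$
P\Big(\max\Big\{\frac{\tau^3}{45L^2},\ \frac{3\tau}2-L\Big\}-x\le\ln M\le L+x\Big)\ge1-2e^{-x}. \tag{11}
$$

Moreover, for every $\eta>0$ there are $\beta_0,c_0>0$, depending only on $\eta$, with the following property. If $\varrho$ is spherically symmetric about the origin and $\tau/l\le\beta_0$, then

$$
P\big(|\log_2M-\tau|>\eta\tau\big)\le3e^{-c_0\tau}. \tag{12}
$$

*Proof:* For (11), apply Markov's inequality to $M$ and $M^{-1}$, using (8), Lemma 5 with $q=1$, and Lemma 6. The upper tail in (12) is Lemma 7. For the lower tail, Lemma 5 gives

$$
P\big(M<2^{(1-\eta)\tau}\big)\le\exp\Big(\tau\big[\beta+q(1-\eta)\ln2-1+2^{-q}\big]\Big).
$$

The bracket equals $\beta-q\eta\ln2+O(q^2)$. It is below a negative constant if first $q$ and then $\beta_0$ are chosen small. Q.E.D.

### A. The Gaussian cluster and the choice of $K$

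With a single representative, the initialization in [3] sets $\gamma$ equal to the total sample variance. For data from $\mathcal N(\mu,\sigma^2I)$, this tends to $l\sigma^2$, which is the fixed value used below.

*Theorem 3:* Fix $0<p<1$ and $0<K<pe^{2(1-p)}$, and let $c$ be as in (2). Let the data be independent with law $\mathcal N(\mu,\sigma^2I)$ in $\mathbb R^l$, and let $\gamma=l\sigma^2$. As $N\to\infty$, the total number of fixed points of SPCM converges in distribution to $M$, and all of them are regular with probability tending to one. As $l\to\infty$, the following hold.

(i) If $K<pe^{1-p}$, then $EM-1$ and $P(M\ne1)$ tend to zero exponentially fast.

(ii) If $K=pe^{1-p}$, then

$$
\frac{\ln EM}{\sqrt l}\to\frac2{\sqrt\pi},\qquad\text{whereas}\qquad\frac{\log_2M}{\sqrt l}\to\frac2{\sqrt\pi}\ \text{ in probability.}
$$

(iii) If $K>pe^{1-p}$, then $c<1$ and $(EM)^{1/l}\to1/c$. For every $\varepsilon>0$, except with probability exponentially small in $l$,

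$$
\max\Big\{\frac{(1-c)^3}{45\ln^2c},\ \frac32(1-c)+\ln c\Big\}-\varepsilon\le\frac{\ln M}l\le\ln\frac1c+\varepsilon.
$$

*Proof:* We may assume $\mu=0$ and $\sigma=1$. Let $f_l$ be the $\chi^2_l$ density. Using $\nabla\varrho(z)=-z\varrho(z)$ and $qf_l(q)=lf_{l+2}(q)$, we obtain

$$
H=\Big(\int_0^{R^2}w(q)f_{l+2}(q)\,dq\Big)I,\qquad B=2u^{min}f_{l+2}(R^2)\,I.
$$

Assumption 1 therefore holds. Theorem 1 and Proposition A4 give the assertions for $N\to\infty$.

Since $R^2=cl$, the ratio of the two scalars above is

$$
\frac{1-\beta}\beta=\frac12\int_0^{cl}\frac{w(cl-s)}{u^{min}}\Big(1-\frac s{cl}\Big)^{l/2}e^{s/2}\,ds. \tag{13}
$$

The factor $w(cl-s)/u^{min}$ lies between $1$ and $1/u^{min}$, and it tends to one when $s/l\to0$. The three cases of the theorem correspond to $c>1$, $c=1$ and $c<1$.

- If $c>1$, then $x+\ln(1-x/c)>0$ for small $x>0$. Substituting $s=lx$ shows that (13) grows exponentially. Thus $\beta$ is exponentially small, and so is $P(M\ne1)\le EM-1=(1-\beta)^{-l}-1$.

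- If $c=1$, substitute $s=x\sqrt l$. The integrand is at most $Ce^{-x^2/4}$ and tends to $e^{-x^2/4}$. Hence (13) is asymptotic to $\sqrt{\pi l}/2$. It follows that $\beta\to0$ and $L\sim\tau\sim2\sqrt{l/\pi}$. Now apply (8) and (12).

- If $c<1$, the integrand is at most $Ce^{-s(1/c-1)/2}$ and tends to $e^{-s(1/c-1)/2}$. Hence (13) tends to $c/(1-c)$. Therefore $\tau/l\to1-c$ and $L/l\to\ln(1/c)$. Now apply (8), and (11) with $x=\varepsilon l/2$. Q.E.D.

*Remark 3:* For $p=0.5$, the threshold is $K=\sqrt e/2\approx0.824$. At $K=0.9$ we have $c=2-2\ln1.8$, so that $1/c\approx1.213$ and $\frac32(1-c)+\ln c\approx0.0703>\ln1.07$. This gives the bounds quoted in the Introduction.

## IV. On the fixed points of the PCM$_2$ algorithm

For $\lambda=0$, the function $\psi(z)=e^{-\|z\|^2/\gamma}z$ is smooth with bounded derivatives, and the boundary term $B$ is absent. The standard argument for smooth estimating equations then applies.

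Under Assumption 1, the uniform law of large numbers gives $\Psi_N/N\to\Psi$ and $A_N/N\to-D\Psi$ on $\|\theta\|\le\delta$. For small $\delta$, with probability tending to one, $\Phi_N$ is therefore strictly convex on this ball and has a positive radial derivative on its boundary. Thus PCM$_2$ has exactly one fixed point there, in every fixed dimension. The multiplicity found in Section III is created by the sparsity term.

## V. Conclusion

In this paper, the number of fixed points of SPCM on one cluster has been analyzed in the large-sample limit, for fixed parameters. For a spherical Gaussian cluster in high dimension, with $\gamma$ equal to its total variance, the value $K=pe^{1-p}$ separates uniqueness from exponential multiplicity. The fixed points lie within $O_P(1/N)$ of each other but have different active sets. Hence, even for equal values of $\gamma$, an exact comparison of representatives or active sets can fail to identify duplicates.

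The analysis does not cover a parameter $\gamma$ estimated from the same sample, and it does not quantify how large $N$ must be in terms of $l$. The exact exponent in Theorem 3(iii) and the sizes of the basins of attraction are left open.

## Appendix

Since $\psi$ is bounded, and Lipschitz on each side of the sphere of radius $R$, for $\|h\|\le r$ we have

$$
\|\psi(z-h)-\psi(z)\|\le F_r(z):=C\big(r+\mathbf 1\{|\|z\|-R|\le r\}\big). \tag{14}
$$

If $z$ has a bounded density and $r\le2$, both $EF_r(z)$ and $EF_r(z)^2$ are at most $Cr$.

*Proposition A1:* Consider at most $N$ independent points with uniformly bounded densities. Let $\Delta(h)=\sum_i[\psi(x_i-\theta-h)-\psi(x_i-\theta)]$. For every $\eta>0$ there is a constant $C_\eta$, independent of $N$, $\theta$ and $b$, such that with probability at least $1-C_\eta/b$,

$$
\|\Delta(h)-E\Delta(h)\|\le\eta N\|h\|\qquad\text{for all }b/N\le\|h\|\le1.
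$$

*Proof:* For each $r=2^kb/N\le2$, $k\ge1$, take an $\varepsilon r$-net of the ball of radius $r$ with at most $(3/\varepsilon)^l$ points. At a net point $h'$, both $\Delta(h')$ and $\sum_iF_{\varepsilon r}(x_i-\theta-h')$ have variance at most $CNr$. They are therefore within $\varepsilon Nr$ of their means, except with probability $C/(\varepsilon^2Nr)$.

If this holds on the whole net, (14) gives $\|\Delta(h)-E\Delta(h)\|\le C\varepsilon Nr$ throughout the ball. Choose $\varepsilon$ small, use this bound for $r/2\le\|h\|\le r$, and sum the exceptional probabilities over $k$. Q.E.D.

*Proposition A2:* The density of $n^{-1/2}\sum_{i\le n}[\psi(x_i-\theta)-E\psi(x_i-\theta)]$, formed from the inner points, is bounded uniformly in $n\ge l$ and $\|\theta\|\le\delta$. It converges uniformly to $\varphi_{\Sigma_0}$ as $n\to\infty$ and $\theta\to0$.

*Proof:* The densities $g_\theta$ are jointly smooth in $\theta$ and their argument, and they have a common compact support. Their characteristic functions satisfy $|\chi_\theta(\omega)|\le(1+a\|\omega\|^2)^{-1}$ for some $a>0$. This follows from Taylor's formula near zero, two integrations by parts near infinity, and compactness in between. Hence

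$$
|\chi_\theta(\omega/\sqrt n)|^n\le(1+a\|\omega\|^2/l)^{-l}\qquad\text{for }n\ge l.
$$

The right-hand side is integrable. Fourier inversion and dominated convergence give both claims. Q.E.D.

*Proposition A3:* Let $e_1,\dots,e_k$ be independent uniform unit vectors in $\mathbb R^l$. Let $(a_{ij})$ be symmetric, with zero diagonal and Frobenius norm at most one. For $0<\varepsilon\le1$ and $x\ge\varepsilon$,

$$
P\Big(\sum_{i,j}a_{ij}e_i^Te_j\ge x\Big)\le e^{-l\varepsilon x/32}.
$$

*Proof:* Write $e_j=g_j/\|g_j\|$ for independent standard Gaussian vectors $g_j$, and note that $m=E\|g_j\|$ satisfies $m^2\ge l/2$. Let $a_r$ be the eigenvalues of the matrix, so that $\sum a_r=0$ and $\sum a_r^2\le1$. For $0<\kappa\le\frac14$, Jensen's inequality conditionally on the directions gives

$$
Ee^{\kappa m^2\sum a_{ij}e_i^Te_j}\le Ee^{\kappa\sum a_{ij}g_i^Tg_j}=\prod_r(1-2\kappa a_r)^{-l/2}\le e^{2l\kappa^2}.
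$$

Apply Markov's inequality with $\kappa=\varepsilon/8$. Q.E.D.

*Proposition A4:* For standard Gaussian data and fixed $l$, $R$ and $\delta>0$, the probability of a fixed point with $\|\theta\|>\delta$ tends to zero.

*Proof:* By symmetry, for $\theta\ne0$,

$$
\theta^T\Psi(\theta)=-\varrho(\theta)\int w(\|z\|^2)\,\theta^Tz\,\sinh(\theta^Tz)\,e^{-\|z\|^2/2}\,dz<0.
$$

Inequality (14) and the law of large numbers on a finite net show that $\Psi_N/N\to\Psi$ uniformly on compact sets. This excludes $\delta\le\|\theta\|\le r_1$, for any fixed $r_1$.

Let $r_N=\sqrt{2\ln N}+R/4$, and tile the space by cubes of diameter $R/4$. With probability tending to one, the following hold.

- All data points, and hence all fixed points, have norm at most $r_N$.
- Every cube inside the ball of radius $r_N-R/2$ contains at least half its expected number of points. Indeed, there are $O((\ln N)^{l/2})$ such cubes, and each expectation is at least $C^{-1}e^{R\sqrt{2\ln N}/4}$, so Chebyshev's inequality applies.
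- $\sum_ie^{(\|x_i\|-R/4)^2/2}\le CN$, because the summands have finite mean.

Let $\theta=rv$, with $\|v\|=1$ and $R\le r\le r_N$. Every point $x$ of the cube containing $\theta-\frac34Rv$ is active, and satisfies $v^T(x-\theta)\le-R/2$ and $\|x\|\le r-R/2$. On the other hand, a point that contributes positively to $v^T\Psi_N(\theta)$ has norm greater than $r$, and it contributes at most $R$. The last two properties therefore give

$$
v^T\Psi_N(\theta)\le N\Big(Ce^{-(r-R/4)^2/2}-C^{-1}e^{-(r-R/2)^2/2}\Big).
$$

This is negative for all $r\ge r_1$, provided that $r_1$ is a sufficiently large constant. Q.E.D.
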